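# Exactly Sampling Order Statistics of Markov Chains and Queues in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The longest wait among the first $n$ customers of a queue, or their median wait, is an order statistic of strongly dependent variables. We show that such statistics can be sampled exactly in expected time polylogarithmic in $n$, with no assumption on drift, recurrence or mixing. For a nearest-neighbor chain on the integers with $d$ phases and $p$ homogeneous regions, the cost is $O(pd^4\log^4 n)$, and further queries can be answered consistently with the same trajectory. For the real-valued waiting times of the GI/G/1 queue, the cost is $(\log n)^{O(1)}$ at every load. This holds for a class of piecewise analytic densities that includes the uniform, gamma, Weibull, lognormal and Pareto laws. We also identify two barriers: with finitely many derivatives in place of analyticity the cost is polynomial in $n$, and with two interacting queues the problem is PSPACE-hard.

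## 1 Introduction

Let $X_{(k,n)}$ be the $k$th smallest of $X_1,\dots,X_n$. For independent variables, it can be sampled without generating most of the $X_t$. The paper *Efficiently Sampling Order Statistics* [1] does so by first drawing the bucket $B_T$ containing $X_{(k,n)}$, the number $n_T$ of variables in that bucket, and the rank $k_T$ of $X_{(k,n)}$ among them.

Its motivating example, the maximum length of a queue, is not covered by independence. The closing remarks of [1] ask for an extension to Markov chains with bounded differences, such as queues. They name two obstacles: skipping the stretches between visits to $B_T$, and sampling the process conditionally on the counts. Moreover, the visits themselves can be numerous. A stable queue returns to its median order $n$ times, and a critical queue order $\sqrt n$ times. A fast sampler must handle the visits collectively.

### 1.1 Our Contributions

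We answer this question for lattice chains with piecewise constant transition probabilities, and for the real-valued single-server queue.

- **Lattice chains (Theorem 4.1).** Any order statistic can be sampled exactly in expected time $O(pd^4\log^4 n)$. The constant does not depend on the transition probabilities. The class includes quasi-birth-death processes, and hence discrete-time Markov-modulated, multi-server and finite-buffer queues. The sampler also answers adaptive queries about states and about order statistics of time windows, which removes both obstacles above.
- **The GI/G/1 queue (Theorem 5.1).** Any order statistic of the first $n$ waiting times can be sampled exactly in expected time $(\log n)^{O(1)}$, with $O(\log^3 n)$ density evaluations. The increments need not be bounded, or even have a mean.
- **Barriers (Theorems 5.5 and 5.6).** For $C^s$ densities, $\Omega(n^{1/(2s+3)})$ oracle calls are necessary, even with access to $F^{-1}$. For two interacting queues, a sampler polynomial in $d$ and $\log n$ would imply PSPACE = BPP.

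Section 2 reviews earlier work and Section 3 outlines the method. Sections 4 and 5 treat the discrete and continuous problems, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

Devroye 1986 [2], Hörmann and Derflinger 2002 [3], and [1] give fast samplers under independence. For an unreflected random walk, Wendel 1960 [4] expresses an order statistic in law as the sum of an independent maximum and minimum. The concave majorant decomposition in Abramson and Pitman 2010 [5] reduces these to logarithmically many block sums. These identities use exchangeability of the increments, which reflection destroys.

For maximum waiting times, Iglehart 1972 [6] and Glynn and Whitt 1995 [7] prove limit theorems whose form depends on the load. Ensor and Glynn 2000 [8] and Blanchet and Wallwater 2014 [9] sample stationary waiting times exactly, which is a different task.

The closest algorithm is kinetic path sampling, due to Athènes and Bulatov 2014 [10]. It eliminates the states of a finite chain and then draws transition counts by undoing the eliminations. Dendukuri and Fornace 2026 [11] sample exact exits from adaptively chosen sets of states. Both pay for each state they handle. This is cheap for a fixed stable lattice queue, whose range is logarithmic. The range has order $\sqrt n$ at critical load and $n$ in overload, and is a continuum for waiting times.

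Goldreich, Goldwasser and Nussboim 2010 [12] and Biswas et al. [13, 14] give local access to large random objects by conditionally splitting counts. Their results include positions of walks on abelian Cayley graphs and heights and first returns of Dyck paths, but not ranks. To our knowledge, no polylogarithmic sampler valid at all loads was known in either of our settings.

We borrow state elimination for regular expressions [15], the reuse of translated blocks in logarithmic reduction [16], and the branching probabilities of Boltzmann samplers [17]. Section 5 combines the geometry of the fast multipole method [18], Bernstein representations as used in Bernoulli factories [19], and the union sampler of Karp, Luby and Madras [20]. The barriers apply standard arguments of Bakhvalov [21] and Minsky [22].

## 3 Overview

Throughout, $n\ge2$ and $1\le k\le n$. As in [1], we use the real RAM. Arithmetic, comparisons, floor, $\exp$, $\log$ and uniform variates have unit cost. We also charge unit cost for beta, binomial, negative binomial and hypergeometric variates, which have exact generators with uniformly bounded expected time [2, 23]. For lattice chains we bound the bit complexity as well.

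### 3.1 Solution Overview

We use nested dyadic buckets. A visit to a bucket is a sequence of visits to its halves, so the trajectory is generated by a small stochastic grammar. We first sample only how often each rule is used. These counts can then be split exactly, in time or in space.

**Algorithm 1** Meta-Algorithm for the $k$th Order Statistic of a Trajectory

**Require:** $n$, $k$, and a description of the process.

**Ensure:** An exact sample of $X_{(k,n)}$.

1. Stop the process at an independent geometric time of mean $n$ and draw its rule counts. Repeat until there are at least $n$ observations.
2. Split the counts in time at the $n$th observation.
3. Split the counts in space, by bisection, to find $(B_T,n_T,k_T)$.
4. **return** the $k_T$th smallest of the $n_T$ observations in $B_T$.

On a lattice, $B_T$ is a single point. For real values, we arrange that the observations in $B_T$ are exactly independent and uniform, outside a rare event that is sampled separately.

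## 4 Discrete Sampler

**Theorem 4.1.** *Let $(X_t,J_t)$ be a Markov chain on $\mathbb Z\times[d]$ with a given initial state and $|X_{t+1}-X_t|\le1$. Suppose that the law of $(X_{t+1}-X_t,J_{t+1})$ given $(X_t,J_t)=(x,i)$ is constant in $x$ on each of $p$ intervals partitioning $\mathbb Z$.*

*Then $X_{(k,n)}$ can be sampled exactly in expected time $O(pd^4\log^4n)$. More generally, $q$ adaptive queries, each asking for the state at a time in $[n]$ or an order statistic of a window in $[n]$, can be answered with their exact joint law in expected time $O(q^2pd^4\log^4n)$.*

*For rational transition probabilities, a Turing machine with fair coins does the same in expected time polynomial in $q$, $\log n$ and the input length.*

Jumps of size at most $r$ are covered by grouping $r$ consecutive integers into one level and keeping the residue in the phase. The sampler counts each phase separately, so it still determines $X_{(k,n)}$.

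The continuous problem will require weights that are not transition probabilities. We therefore work with a more general object.

**Definition 1.** A *strip* has states $(\ell,i)$, with level $0\le\ell<2^H$ ($H\ge1$) and phase $i\in[d]$. It has nonnegative start weights $\alpha$, stop weights $\omega$, and step weights $w$. A step changes the level by at most one. A path $Y_1,\dots,Y_N$ has weight
$$\alpha(Y_1)\,w(Y_1,Y_2)\cdots w(Y_{N-1},Y_N)\,\omega(Y_N).$$
The total weight $Z$ of all paths must lie in $(0,\infty)$. The *random path* is drawn with probability proportional to weight.

A *bucket* of height $h$ is a set of levels $[j2^h,(j+1)2^h)$. The strip is specified by tables of at most $\sigma$ *types* per height. The type of a bucket determines the types of its two halves. The type of a single level determines its start, stop and outgoing step weights.

### 4.1 Discrete Problem Solution

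**Definition 2.** A *grammar* is a finite acyclic graph of gates of four kinds.

- A *leaf* outputs one symbol or nothing.
- A *product* calls its two children in order.
- A *choice* $g$ calls its first child with probability $\pi_g$, and otherwise its second.
- A *repeat* $g$ calls its child $j\ge0$ times with probability $(1-\pi_g)\pi_g^j$.

All calls use independent randomness, so a list of root calls generates a random forest. Its *census* records the number $N_g$ of calls to each gate. It also records $s_g$, the number of first-child selections at a choice or the total number of repetitions at a repeat. A *covering* $\mathcal G'\to\mathcal G$ is a map of gates that preserves kinds, probabilities and ordered children.

A covering distinguishes calls that were previously counted together. The next theorem recovers the finer counts.

**Theorem 4.2.** *Fix a covering $\mathcal G'\to\mathcal G$ and the numbers of root calls in $\mathcal G'$. Given the census of the image forest in $\mathcal G$, the census in $\mathcal G'$ can be sampled from its conditional law in time $O(|\mathcal G'|)$.*

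### 4.2 Initialization Complexity Analysis

A *level cut* separates two adjacent levels. A set $\Theta$ of level cuts divides the strip into *bands*.

**Theorem 4.3.** *The random path is generated by a grammar $\mathcal G_\Theta$ of size $O((|\Theta|+1)\sigma d^3H)$ and depth $O(dH)$. The grammar and $Z$ can be computed in time proportional to this size bound.*

*Each call to a nonempty leaf corresponds to one state of the path, and the leaf determines that state's band and phase. Every repetition at a repeat gate produces at least one state. Adding a cut gives a grammar that covers $\mathcal G_\Theta$ and differs from it in $O(\sigma d^3H)$ gates and edges.*

### 4.3 Sampling Complexity Analysis

A *time cut* at $t$ separates times $t$ and $t+1$. Time cuts and level cuts together form a grid.

**Theorem 4.4.** *One can draw the length $N$ of the random path and then insert $q_1$ time cuts and $q_2$ level cuts, adaptively and in any order. At each stage the sampler knows $Y_t$ at every cut time, and the number of states of each phase in every rectangle of the grid. These data have the same joint law as if the path had been drawn in advance. The total cost is*
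$$O\big((q_1+1)(q_2+1)\,\sigma d^4\Lambda^3\big),\qquad \Lambda=H+\log_2N.$$

## 5 Continuous Problem

The waiting times of a single-server queue satisfy Lindley's recursion
$$X_1=0,\qquad X_{t+1}=\max(0,X_t+\xi_t),\tag{1}$$
where the $\xi_t$ are i.i.d. In the GI/G/1 queue, $\xi_t$ is a service time minus an independent interarrival time.

**Definition 3.** Fix a finite nonempty set $S\subset\mathbb Z$ and constants $0<\lambda<1$ and $C\ge1$. Put
$$\rho(w)=\operatorname{dist}(w,S),\qquad \theta(w)=\min\{\rho(w)^\lambda,\rho(w)^{-\lambda}\}.$$
A density $f$ is *regular* if, for every real $w\notin S$, it extends holomorphically to the disc $|z-w|<\lambda\rho(w)$, is bounded there by $C\theta(w)/\rho(w)$, and is either zero-free or identically zero there.

A regular density may jump or blow up on $S$, and may have power tails. The exponential, gamma, Weibull, lognormal, Gaussian and Student densities are regular with $S=\{0\}$ and small enough $\lambda$. The standard uniform, beta and Pareto densities are regular with $S=\{0,1\}$. Regularity survives enlarging $S$ and, after adjusting $S$, negation and integer shifts. Rational singular points are handled by a change of units.

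**Theorem 5.1.** *Let each $\xi_t$ in (1) be a sum of $\kappa$ independent terms with regular densities. Given only the ability to evaluate these densities at real points, $X_{(k,n)}$ can be sampled exactly in expected time $O((\log n)^{c_0})$, with $O(\log^3n)$ expected evaluations. The exponent $c_0$ is absolute. The other constants depend only on $\kappa,S,\lambda,C$.*

The GI/G/1 queue is the case $\kappa=2$. The bound does not deteriorate as the load approaches or passes one.

### 5.1 A Positive Expansion of the Transition Density

Let $\bar f=\sqrt\theta/\rho$. This function is integrable and piecewise a power of $\rho$, so its normalization can be sampled by inversion. Also $f\le C\bar f$.

A *dyadic square* is $Q=I\times(I+w_Q)$, where $I=[i2^h,(i+1)2^h)$ and $w_Q\in2^h\mathbb Z$. Its *parity* is that of $i$. A *cell* is a dyadic interval of length $\delta$. Write $\mathrm{Bin}_u(a)=\binom Da u^a(1-u)^{D-a}$.

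**Theorem 5.2.** *Let $f$ be regular, $0<\epsilon\le1/2$ and $L=\log(C/\epsilon^2)$. There are integers $A,D=O(L)$, a power of two $\delta=2^{-O(L)}$, a family $\mathcal Q$ of disjoint dyadic squares, and a kernel $\tilde f\ge0$ vanishing off these squares, with the following properties.*

*(a) For $y-x\notin S$ and a constant $C_1$,*
$$0\le f(y-x)-\tilde f(x,y)\le C_1\epsilon\,\bar f(y-x).$$

*(b) A square $Q\in\mathcal Q$ of side $2^h$ has $2^h\ge\delta$, $|h|=O(L)$ and $\rho(w_Q)\le(2A+1)2^h$. Membership in $\mathcal Q$ depends only on $h$, $w_Q$ and parity.*

*(c) For $(x,y)\in Q\in\mathcal Q$, let $u,v\in[0,1)$ be the relative positions, in the two sides of $Q$, of the left endpoints of the cells of $x$ and $y$. Then*
$$\tilde f(x,y)=\sum_{a,b=0}^D\mathrm{Bin}_u(a)\,\Phi_{h,w_Q}(a,b)\,\mathrm{Bin}_v(b),\qquad\Phi_{h,w_Q}\ge0.$$

*The tables $\Phi$ can be computed in time $L^{O(1)}$ from $O(L^3)$ evaluations of $f$. Any smaller power of two may be used for $\delta$.*

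### 5.2 Reduction to the Discrete Sampler

Apply Theorem 5.2 to the $\kappa$ densities, with $\epsilon=n^{-3}$ and a common $\delta$. Let $K=\lceil3\log_2n\rceil$. Choose an integer $h_0\le0$, with $2^{-h_0}=O(A)$, such that
$$C\int_{\rho(w)\le(2A+2)2^{h_0}}\bar f(w)\,dw\le\tfrac12.\tag{2}$$
We may assume $\delta<2^{h_0}$.

A *move* adds one of the $\kappa$ terms to the current position, taking $x$ to $y$. The positive part is taken after every $\kappa$th move. Mark a move *ordinary* with probability $\tilde f(x,y)/f(y-x)$, and *exceptional* otherwise. An ordinary move is *small* if its square has side less than $2^{h_0}$. A *defect* is an exceptional move or a block of $K$ consecutive small moves.

Let $x_{\max}=n^{O(1)}$ be an integer exceeding $\kappa n$ times the largest displacement of an ordinary move. A *run* follows (1) and, after each customer, tosses a coin that stops it with probability $1/n$. It also stops at a customer whose wait is at least $x_{\max}$, provided no move has been exceptional. This second rule cannot apply to the first $n$ customers.

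**Theorem 5.3.** *One can construct, in time $(\log n)^{O(1)}$, a strip with $H=O(\log n)$ and $d,\sigma=(\log n)^{O(1)}$ whose total weight $Z$ is the probability that the run has no defect.*

*Certain phases are records, and carry an empty flag and an integer offset $o=O(K)$. Read a flagged record as a customer with wait $0$. Read an unflagged record at level $\ell$ as a customer in the cell with left endpoint $\delta(\ell-2^{H-1})+o$. The records of the random path then have the law of the run's customers, conditioned on no defect. The path has at most $n^{O(1)}$ states per record.*

**Theorem 5.4.** *If $Z<1$, a complete run conditioned on having a defect can be generated in expected time $O(1/(1-Z))$.*

This slow branch is used with probability $1-Z$, so it adds only $O(1)$ to the expected cost.

### 5.3 Barriers to Further Extension

For i.i.d. variables, one call to $F^{-1}$ yields any order statistic. Dependence changes this.

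**Theorem 5.5.** *For each integer $s\ge1$ there is a $C^s$-bounded class of increment densities supported in $[-2,2]$ with the following property. Sampling $X_{(n,n)}$ in (1) within total variation distance $1/10$ requires, in the worst case over the class, $\Omega(n^{1/(2s+3)})$ expected calls to $f$, $F$, $F^{-1}$ or a sampler for $F$.*

**Theorem 5.6.** *Consider chains on $\mathbb N^2\times[d]$ whose counters change by at most one per step, with transitions depending only on the phase and on which counters are zero. Suppose the maximum of the first counter over $n$ steps can be sampled within total variation distance $1/4$, in expected bit time polynomial in the input length and $\log n$. Then PSPACE = BPP.*

## 6 Conclusion

The bucket decomposition of [1] extends to dependent trajectories once visits are counted collectively at every scale. The resulting samplers are exact and take polylogarithmic time whether the queue is stable, critical or overloaded. They rely on one-dimensional structure and, for real values, on analyticity. Theorems 5.5 and 5.6 show that neither assumption can simply be dropped.

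## 7 Appendix

### 7.1 Discrete Problem

***Proof of Theorem 4.2.*** Order the gates with parents before children. Then $N_g$ is determined by the root calls and the earlier census entries. Given these, $s_g$ is binomial at a choice and negative binomial at a repeat. A consistent census therefore has probability
$$\prod_{g\text{ choice}}\Gamma_g(N_g,s_g)\,\pi_g^{s_g}(1-\pi_g)^{N_g-s_g}\prod_{g\text{ repeat}}\Gamma_g(N_g,s_g)\,\pi_g^{s_g}(1-\pi_g)^{N_g}.\tag{3}$$
Here $\Gamma_g(N,s)$ is $\binom Ns$ at a choice and $\binom{N+s-1}{s}$ at a repeat, with $\Gamma_g(0,s)=1_{s=0}$.

The image census satisfies $N_g=\sum_{g'\mapsto g}N_{g'}$ and $s_g=\sum_{g'\mapsto g}s_{g'}$. Dividing (3) for $\mathcal G'$ by (3) for $\mathcal G$ cancels all powers of $\pi_g$ and $1-\pi_g$. The conditional probability is
$$\prod_{g\text{ choice or repeat}}\frac{\prod_{g'\mapsto g}\Gamma_g(N_{g'},s_{g'})}{\Gamma_g(N_g,s_g)}.$$
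When we reach $g$, the numbers $N_{g'}$ are known. The corresponding factor is a multivariate hypergeometric law at a choice and a Dirichlet-multinomial law at a repeat. Each can be drawn with $O(1)$ variates per coordinate. $\square$

***Proof of Theorem 4.3.*** A *visit* to a bucket $B$ is a nonempty sequence of states in $B$, together with an entry and an exit. There are $2d+1$ entries: from the left or right in a given phase, or by starting. There are $2d+1$ exits: to the left or right in a given phase, or by stopping. The weight of a visit includes its outgoing step or stop weight, and its start weight if it has one. Paths are the visits to the whole strip from start to stop.

*Expressions for visits.* For each bucket, form a graph whose vertices are its entries, its exits and at most $2d$ interior vertices.

At height zero, the interior vertices are the phases. Edges out of entries are empty leaves, of weight $1$ or $\alpha$. Edges out of phase $i$ are leaves that output a state of phase $i$, with the appropriate step or stop weight.

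At positive height, the interior vertices are the $2d$ ways of entering one half from the other. The edges are labeled by the expressions already built for visits to the halves, and each edge remembers its half. Parallel edges are merged by a union, and absent edges have weight zero.

Cutting a visit at its crossings of the midpoint decomposes it uniquely into a walk in this graph and a visit to a half for each edge of the walk. Its weight is the product of their weights.

Eliminate the interior vertices $v$ one at a time, updating the label of each remaining edge by
$$E(a,b)\leftarrow E(a,b)\ \cup\ E(a,v)\,E(v,v)^*\,E(v,b).\tag{4}$$
This splits a walk at its occurrences of $v$, so it is unambiguous. Represent union, concatenation and star by choice, product and repeat gates. Each bucket adds $O(d^3)$ gates and depth $O(d)$. An edge out of an interior vertex always produces a state, so repetitions are nonempty.

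*Probabilities.* Compute the total weight of each gate from the leaves upward, in $[0,\infty]$ with $0\cdot\infty=0$. The root has weight $Z$. At a gate of finite positive weight, let $W_1,W_2$ be the weights of its children. Set $\pi=W_1/(W_1+W_2)$ at a choice and $\pi=W_1<1$ at a repeat.

Such a gate almost surely calls only gates of finite positive weight, so the probabilities at other gates are irrelevant. By induction, it generates each derivation with probability proportional to weight. The root therefore generates the random path.

*Sharing.* Give a bucket contained in one band the *class* (type, band). Give every other bucket a class of its own. There are at most $(|\Theta|+1)\sigma+|\Theta|$ classes per height, and a class determines the classes of its halves. Build the gates once per class. Each leaf then belongs to one band.

Adding a cut refines the classes, which induces a covering. Only classes inside the band being cut are subdivided, each into at most three. Their parents lie in that band or among at most two other buckets per height. Thus $O(\sigma d^3H)$ gates and edges change. $\square$

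***Proof of Theorem 4.4.*** We maintain a list of *items* that partitions the path into consecutive pieces. An item consists of a gate $g$, a number $m$ of consecutive calls to it, the actual bucket in which they occur, and their census in the current grammar. Its length is the number of calls to nonempty leaves.

The invariant is the following. Conditionally on everything sampled so far, the forests of the items are independent, and each has the law of $m$ calls to $g$ conditioned on its census. Initially there is one root call, whose census we draw by (3).

*Time cuts.* To cut at $t$, repeatedly refine the item containing time $t$.

- If $m>1$, split it into $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ calls. Draw the two censuses by Theorem 4.2, applied to the covering of the grammar by two disjoint copies of itself.
- If $m=1$ and $g$ is a product, split it into its two children in the same way.
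- If $m=1$ and $g$ is a choice or repeat, acyclicity gives $N_g=1$. Hence $s_g$ reveals the selected child or the number of repetitions. Replace the item accordingly.

Empty items are discarded. The procedure ends at a single leaf, whose bucket and phase give $Y_t$.

*Level cuts.* Pass to the new grammar and apply Theorem 4.2 independently to each item. The item's actual bucket determines which copy of its gate is the new root.

Each operation reveals a function of one forest, drawn from its conditional law, and the new data determine the old census. When a forest is split, its two parts are unconditionally independent. They remain independent when each is conditioned on its own census. This proves the invariant, and with it exactness under adaptive cuts.

*Cost.* Multiplicities are at most $N$, since repetitions are nonempty. A time cut therefore makes $O(d\Lambda^2)$ refinements, each costing $O((q_2+1)\sigma d^3\Lambda)$. There are at most $O(1+q_1d\Lambda^2)$ items. A level cut costs $O(\sigma d^3\Lambda)$ per item, because a gate with a single preimage keeps its census entries.

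Finally, the table of counts is obtained by summing leaf counts. Only $O(d\Lambda^2)$ items lie between consecutive cut times, since each hangs off the search path to one of those two times. Updating the affected rows or columns thus fits within the same bounds. $\square$

***Proof of Theorem 4.1.*** Take $H=O(\log n)$ with $2^H\ge2n+4$, and center the strip at $X_1$. Let $\alpha$ be the indicator of the initial state and $\omega=1/n$. Let $w$ be $1-1/n$ times the transition probabilities. At the two extreme levels, use $\omega=1$ and $w=0$ instead. Then $Z=1$.

The weights are constant on $O(p)$ intervals. Give each bucket inside one of them that interval as its type, and every other bucket its own type. Thus $\sigma=O(p)$.

The extreme levels cannot be reached within $n$ steps. The event $N\ge n$ therefore depends only on the independent stopping coins, and has probability $(1-1/n)^{n-1}\ge1/e$. Draw $N$ until this event occurs. The first $n$ states then have exactly the law of the chain, and $\mathbb E\Lambda^3=O(\log^3n)$.

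A state query needs one time cut. An order statistic of a window needs two time cuts and a bisection using $H$ level cuts. Theorem 4.4 gives the stated bounds.

*Bit complexity.* In this strip, the weights out of an interior vertex sum to one at every stage of (4), because the stopped chain terminates almost surely. As in [24], replace $1-W(v,v)$ by $\sum_{b\ne v}W(v,b)$, where $W$ denotes the weight of a label. Every gate probability is then computed by a polynomial number $M$ of additions, multiplications and divisions of nonnegative numbers.

In floating point, zeros are exact and exponents have polynomially many bits. Each operation at most doubles the error in the logarithm and adds one rounding error. Hence mantissas of $M+j+O(1)$ bits give every probability to within $2^{-j}$.

It remains to draw the variates. A $\mathrm{Binomial}(m,1/2)$ variate can be generated exactly from fair coins in expected time polynomial in $\log m$ [25]. Give $m$ objects of two colors independent uniform keys, and use these variates to reveal the number of each color in successive dyadic subintervals.

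To count the keys below a computable $\pi$, refine the $O(1)$ intervals near $\pi$ until they are empty. To locate a key of given rank, overall or within a color, refine until it is alone. In both cases the depth is $O(\log m)$ with a geometric tail. Counting gives binomial variates. Locating a rank, and counting the keys of one color below it, gives hypergeometric variates and beta-binomial variates with integer parameters.

For a negative binomial variate, draw blocks of Bernoulli trials of doubling lengths until enough failures have occurred. Then locate the last required failure within its block by the same procedure. All counts are polynomial in $N,d,H$, so the expected bit cost is polynomial as claimed. $\square$

### 7.2 Continuous Problem

#### 7.2.1 The Positive Expansion

***Proof of Theorem 5.2.*** Set $A=\lceil(160L+16)/\lambda\rceil$ and $D=\lceil\log_3(1/\epsilon)\rceil$.

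*The squares.* Call a dyadic square $Q$ of side $2^h$ *admissible* if $\rho(w_Q)\ge A2^h$. We have $|y-x-w_Q|<2^h$ on $Q$, and $|w_Q-w_{Q'}|\le2^h$ for its parent $Q'$. Children of admissible squares are therefore admissible. If $y-x\notin S$, all sufficiently small squares containing $(x,y)$ are admissible, and all sufficiently large ones are not. So $(x,y)$ lies in a unique maximal admissible square, which satisfies
$$A2^h\le\rho(w_Q)<(2A+1)2^h.\tag{5}$$
On that square, $\bar f(y-x)$ and $\bar f(w_Q)$ agree up to a constant factor.

Let $\mathcal Q$ consist of the maximal admissible squares with $f(w_Q)\rho(w_Q)\ge\epsilon^2$. For these, regularity gives $\theta(w_Q)\ge\epsilon^2/C$, so (5) implies $|h|=O(L)$. The value $w_{Q'}$ is determined by $h$, $w_Q$ and parity. Take $\delta\le\epsilon2^h$ for all the heights involved. This proves (b).

*Local variation.* Fix a maximal admissible square. If $f$ vanishes on the disc about $w_Q$, then (a) is trivial. Otherwise let $M=C\theta(w_Q)/\rho(w_Q)$ and $\psi=\log(M/f)$, using the branch for which $\psi_0=\psi(w_Q)$ is real. Then $\operatorname{Re}\psi\ge0$ on a disc of radius at least $\lambda A2^h$. Carathéodory's inequality gives
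$$|\psi(w_Q+2^hz)-\psi_0|\le\frac{2|z|\,\psi_0}{\lambda A-|z|}\le\frac{\psi_0}{5L}\qquad(|z|\le16).\tag{6}$$
Suppose $Q\notin\mathcal Q$. Since $L>1$, we have $\psi(y-x)\ge\psi_0/2$ on $Q$. Therefore
$$f(y-x)\le\sqrt{Mf(w_Q)}\le\sqrt C\,\epsilon\,\bar f(w_Q),$$
which proves (a) on such squares.

*Interpolation.* If $Q\in\mathcal Q$, then $\psi_0\le L$. By (6), the function $G(z)=f(w_Q+2^hz)/f(w_Q)$ satisfies $|G-1|\le1/4$ on $|z|\le16$. Let $P$ interpolate $G$ at $D+1$ equally spaced points of $[-1,1]$. Hermite's remainder formula, applied to $G-1$ on the circle of radius $16$, gives
$$|G(z)-P(z)|\le\frac14\cdot\frac{16}{12}\Big(\frac5{15}\Big)^{D+1}\le\frac\epsilon9\qquad(|z|\le4).$$
Define $\tilde f(x,y)=(1-\epsilon)f(w_Q)P(v-u)$.

The point $z=(y-x-w_Q)/2^h$ is within $\epsilon$ of $v-u$, and Cauchy's estimate gives $|G'|\le1/60$ on $[-1,1]$. Hence
$$|P(v-u)-G(z)|\le\epsilon/9+\epsilon/60\le\epsilon G(z).$$
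It follows that $(1-2\epsilon)f(y-x)\le\tilde f(x,y)\le f(y-x)$. Since $f\le C\bar f$, this completes (a).

*Positivity.* Write $P(z)=1+\sum_{r=0}^Dc_rz^r$. As $|P-1|\le1/2$ on $|z|\le4$, we have $|c_r|\le4^{-r}/2$, so $\sum_r|c_r|\le2/3$. Let $U_1,\dots,U_D$ be $\mathrm{Bernoulli}(u)$ and $V_1,\dots,V_D$ be $\mathrm{Bernoulli}(v)$, all independent. Then
$$P(v-u)=\mathbb E\Big[1+\sum_{r=0}^Dc_r\prod_{i=1}^r(V_i-U_i)\Big],$$
and the expression in brackets is at least $1/3$.

Given $\sum U_i=a$ and $\sum V_i=b$, the expectation of the $r$th product is
$$\sum_{l=0}^r(-1)^l\binom rl\frac{(a)_l\,(b)_{r-l}}{(D)_l\,(D)_{r-l}},$$
where $(a)_l$ is a falling factorial. This does not depend on $u$ or $v$. Let $\Phi_{h,w_Q}(a,b)$ be $(1-\epsilon)f(w_Q)$ times the conditional expectation of the bracket. This proves (c).

There are $O(L)$ heights, $O(A)$ candidate values of $w_Q$ per height, and $O(D)$ evaluations per candidate. This gives the stated cost. $\square$

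#### 7.2.2 Encoding the Queue as a Strip

***Proof of Theorem 5.3.*** We describe a machine that makes weighted choices. Its finite memory is the phase, and its register is $R=\delta(\ell-2^{H-1})$. Between moves, $R+o$ is the left endpoint of the current cell. Choices have weight one unless stated otherwise. A computation that cannot finish contributes no path.

The machine can see the largest power of two dividing $\ell$. If $R$ is a multiple of $2^h$, it can therefore add $j2^h$ by walking one level at a time and counting the multiples of $2^h$ that it reaches. We will only need $|j|=O(AK)$.

For $e\in\{0,1\}$, let $T_e(a,a')$ be the probability that a string of $D$ bits with $a$ ones has $a'$ ones after each bit is independently overwritten by $e$ with probability $1/2$. This kernel takes $\mathrm{Bin}_u$ to $\mathrm{Bin}_{(u+e)/2}$. If $e_1,\dots,e_r$ are the binary digits of $u$, least significant first, then
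$$(T_{e_1}\cdots T_{e_r})(0,a)=\mathrm{Bin}_u(a).\tag{7}$$

A move has three stages.

1. **Ascent.** Begin with $h=\log_2\delta$ and $a=0$. At each height, either go to stage 2 or climb, up to the largest height in $\mathcal Q$. To climb, read the digit $e=(R/2^h)\bmod2$, subtract $e2^h$ from $R$, replace $a$ by $a'$ with weight $T_e(a,a')$, and increase $h$. On arriving at $h_0$, add $o$ to $R$ and set $o=0$.
2. **Crossing.** Let $I=[R+o,R+o+2^h)$. Choose $w$ with $I\times(I+w)\in\mathcal Q$, and choose $b$, with weight $\delta\Phi_{h,w}(a,b)$. If $h\ge h_0$, add $w$ to $R$. Otherwise fix a nearest point $s\in S$ to $w$, add $s$ to $o$, and add $w-s$ to $R$.
3. **Descent.** While $2^h>\delta$, decrease $h$, choose $e$ and $b'$ with weight $T_e(b',b)$, add $e2^h$ to $R$, and replace $b$ by $b'$. At the end, require $b=0$.

The offset is an integer, and it is zero in stages 1 and 2 when $h\ge h_0$. Since $h_0\le0$, the digits read and the parity used are those of the true position $R+o$.

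Fix source and destination cells, and points $x,y$ in them. At most one square of $\mathcal Q$ contains $(x,y)$. By (7), the total ascent weight for a given $a$ is $\mathrm{Bin}_u(a)$, and the total descent weight for a given $b$ is $\mathrm{Bin}_v(b)$. The total weight of the move is therefore $\delta\tilde f(x,y)$. This is exactly the probability of an ordinary move from $x$ into the cell of $y$.

The machine counts consecutive small moves and forbids the $K$th. Every other move resets the offset, so $|o|\le K\max_{s\in S}|s|$. Together with Theorem 5.2(b) and $2^{-h_0}=O(A)$, this gives $|j|=O(AK)$ for all additions.

After every $\kappa$th move, the machine tests whether $R+o<0$. If so, it walks to $R=0$ and sets $o=0$. It then enters a record phase, flagged exactly when the test succeeded. From a record it stops with weight $1/n$ and continues with weight $1-1/n$, except that it stops with weight one if $R+o\ge x_{\max}$. It starts in a flagged record at $R=o=0$.

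Multiplying over moves shows that the weight of a sequence of customer cells and flags is its probability jointly with the absence of a defect. This proves the claims about $Z$ and the records.

The register stays within $n^{O(1)}$ levels, so $H=O(\log n)$ suffices, and each customer takes $n^{O(1)}$ steps. The memory holds a bounded number of variables, each with $(\log n)^{O(1)}$ possible values. This bounds $d$.

The weights depend on $\ell$ only through its 2-adic valuation, capped at $H$, and its position relative to $O(K)$ thresholds. Give a bucket that straddles a threshold its own type. For any other bucket, let the type be its interval between thresholds and the valuation of its left endpoint. These data determine the types of its halves, so $\sigma=O(KH)$. $\square$

#### 7.2.3 Exactness

***Proof of Theorem 5.4.*** Classify a defective run by the defect that ends first, recording its kind and the index $i$ of its first move. For each class, define a finite measure on runs by modifying the true law as follows.

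- Restrict the first $\lceil i/\kappa\rceil$ stopping coins to the outcome "continue".
- For an exceptional defect, force move $i$ to be exceptional, and replace its density $f-\tilde f$ by $C_1\epsilon\bar f$.
- For the other kind, force moves $i,\dots,i+K-1$ to be ordinary, and replace the density of a small move by the integrand in (2), including its factor $C$ and its domain restriction.

Each replacement dominates the density it replaces, by Theorem 5.2(a) and (b). The true law restricted to the class therefore has a density in $[0,1]$ with respect to this measure. That density is the product of the replacement ratios and the indicator of the class, and can be computed from the run.

The replacement densities have known masses that do not depend on the current position. Summing over classes, the total mass is at most
$$\sum_{i\ge1}(1-1/n)^{\lceil i/\kappa\rceil}\,(C_1\epsilon+2^{-K})=O(n^{-2}).$$
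Choose a class in proportion to its mass, simulate a run from its normalized measure, and accept with the density just described. An accepted run has the required conditional law. The expected number of trials is $O(n^{-2}/(1-Z))$.

A trial has $O(n)$ moves in expectation. Unmodified increments are drawn by rejection from $C\bar f$, and evaluating $\tilde f$ takes $(\log n)^{O(1)}$ time. By Wald's identity, the total expected cost is $n^{-1}(\log n)^{O(1)}/(1-Z)=O(1/(1-Z))$. $\square$

***Proof of Theorem 5.1.*** Build the strip of Theorem 5.3 and compute $Z$ by Theorem 4.3. With probability $1-Z$, generate a run by Theorem 5.4. Otherwise initialize the sampler of Theorem 4.4, which reveals the number of records. This mixture has exactly the law of the run.

Repeat until the run has at least $n$ customers. This event depends only on the first $n-1$ stopping coins. It is independent of $X_1,\dots,X_n$ and has probability at least $1/e$. If the accepted run was generated explicitly, select $X_{(k,n)}$ directly.

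Otherwise, locate the $n$th record by bisection with $O(1+\log N)$ time cuts. If at least $k$ of the first $n$ records are flagged, return $0$. For $x\in\delta\mathbb Z$, the number of unflagged customers with wait below $x$ is a sum of counts over the $O(K)$ offsets, each requiring one level cut. Bisection over $[0,x_{\max})$ therefore finds the cell $B_T=[x_T,x_T+\delta)$ containing $X_{(k,n)}$ with $O(\log^2n)$ level cuts. It also gives the number $n_T$ of unflagged customers in $B_T$ and the required rank $k_T$ among them.

Condition on no defect, on the length of the run, and on the destination cells of all moves. The joint density of the destinations is proportional to a product of factors $\tilde f(x,y)$, each determined by these cells. The destinations are thus independent and uniform in their cells. Hence
$$x_T+\delta\cdot\mathrm{Beta}(k_T,\,n_T-k_T+1)$$
has exactly the conditional law of $X_{(k,n)}$, and we return it.

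The length $N$ is at most $n^{O(1)}$ times the number of customers, which is dominated by a geometric variable of mean $n$. So $\mathbb E[\Lambda^4;\text{ no defect}]=O(\log^4n)$. Theorems 4.4, 5.3 and 5.4 give the time bound. The tables use $O(\log^3n)$ density evaluations, and the slow branch uses $O(1)$ in expectation. $\square$

#### 7.2.4 Barriers

***Proof of Theorem 5.5.*** Let $F_0$ have a smooth symmetric density supported in $[-2,2]$ that is a positive constant on $[0,1]$. Let $\varphi\ge0$ be a nonzero smooth function with compact support in $(0,1)$. For $\tau\in\{\pm1\}^m$, put
$$F_\tau(x)=F_0(x)-\gamma m^{-s-1}\sum_{i=0}^{m-1}\tau_i\varphi(mx-i).$$
For a small constant $\gamma>0$, these are distribution functions whose densities are bounded in $C^s$, uniformly in $m$. Their means are $\gamma m^{-s-2}(\int\varphi)\sum_i\tau_i$.

All the $F_\tau$ agree at the points $i/m$. A call to $f$, $F$ or $F^{-1}$ can therefore be answered by reading at most one sign. So can a request for a sample, by inversion.

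Consider the two priors under which the signs are i.i.d. with mean $\pm10/\sqrt m$. By Chebyshev's inequality, $\pm\sum_i\tau_i\ge5\sqrt m$ with probability at least $0.96$. Take $m=\lfloor cn^{1/(2s+3)}\rfloor$ with $c$ small and $n$ large. On this event the increment mean has the sign of the prior and magnitude at least $100/\sqrt n$.

By Kolmogorov's inequality, the centered partial sums stay within $20\sqrt n$ of zero with probability at least $0.99$. On both events, $X_{(n,n)}\le40\sqrt n$ under the negative prior and $X_{(n,n)}>40\sqrt n$ under the positive one.

Suppose a sampler makes at most $q$ expected calls, and stop it after $20q$ calls. It identifies each prior with error at most $0.04+0.01+0.1+0.05=0.2$. Each new sign contributes $O(1/m)$ to the relative entropy between the two transcripts. Pinsker's inequality forces $q=\Omega(m)$. $\square$

***Proof of Theorem 5.6.*** Take a deterministic machine that decides its input using $m$ binary tape cells and at most $2^{O(m)}$ steps. Let $p_1,\dots,p_m$ be the first $m$ primes and $M$ their product. Store the tape $(b_i)$ in the first counter as $\prod_ip_i^{b_i}$, and keep the head position and control state in the phase.

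Reading, setting or clearing a bit amounts to testing divisibility by $p_i$, multiplying by $p_i$, or dividing by $p_i$. Each is done by transferring the first counter to the second and back. This takes $O(M)$ unit steps and polynomially many phases, and neither counter exceeds $M$.

On rejection, freeze the chain. On acceptance, increment the first counter forever. For a suitable $n=2^{m^{O(1)}}$, the maximum over $n$ steps exceeds $M$ exactly when the input is accepted. The chain has a description of size $m^{O(1)}$. The assumed sampler, stopped at twenty times its expected time bound, thus decides any PSPACE language in polynomial time with error at most $0.3$. $\square$

### 7.3 Closing Remarks

We have not optimized the powers of $\log n$. The exponent in Theorem 5.1 is large, and we make no claim about practical running times. That theorem concerns Lindley's recursion, and the treatment of general real-valued kernels remains open. Two further questions are whether the exponent $1/(2s+3)$ in Theorem 5.5 is attained, and whether specific networks, such as two queues in tandem at critical load, escape the hardness of Theorem 5.6.
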